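# Encoding of Decidable Equational Theories by Convergent Rewriting Modulo Eleven Fixed Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Turning equations into terminating and confluent rewrite rules sometimes requires new symbols, as it does for proof irrelevance. We give one set of eleven linear equations, with finite congruence classes, modulo which new symbols always suffice for first-order theories. A consistent equational theory over a finite signature is decidable if and only if it has a conservative extension given by these equations and by finitely many unconditional rules that are terminating and confluent modulo them, on all open terms. For finitely generated monoids with decidable word problem, the eleven equations can be replaced by the associativity of one new symbol.

## 1 Introduction

In the λΠ-calculus modulo theory, a logic is described by symbols and equations. Before a type checker such as Dedukti can use the equations, they must be turned into rewrite rules, preferably convergent ones, that is, terminating and confluent. Hondet and Blanqui [8] met this problem with the equation of proof irrelevance,
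$$\mathrm{pair}(t,p,m,h)=\mathrm{pair}(t,p,m,h').$$
Neither side can be rewritten to the other. Following Knuth and Bendix [12], they add a symbol $\mathrm{pair}^\dagger$ and rewrite both sides to $\mathrm{pair}^\dagger(t,p,m)$.

How far does this method go? The theory must be decidable, but this is not enough. If $f$ is commutative, the normal form of $f(x,y)$ is unchanged when $x$ and $y$ are exchanged. It then contains neither variable, whatever symbols are added, and $f$ becomes constant. The usual remedy is to build some equations into the checker and to rewrite modulo them, as Dedukti does for associativity and commutativity [4]. However, the kernel of a logical framework should not grow with each new theory. The question is thus whether one finite set of built-in equations is enough for all of them.

We prove that it is, for first-order theories. We give a set $\mathcal S$ of eleven linear equations whose congruence classes are finite, so that rewriting modulo $\mathcal S$ is effective. Every consistent decidable equational theory over a finite signature is decided by a finite rewrite system, with new symbols, that is convergent modulo $\mathcal S$. The rules have no conditions and need no strategy. Convergence holds on all terms, including open and ill-formed terms containing the new symbols. For finitely generated monoids, we obtain the same conclusion modulo associativity alone.

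The main difficulty is confluence. A rule always applies to its own left-hand side, so it cannot check that its variables stand for well-formed data. Two competing computations started on ill-formed data may then get stuck in different places. The equations of $\mathcal S$ put a reversible traversal of the data between any two competing redexes. Two such redexes can therefore occur in one congruence class only if the data of both are well formed.

The results concern first-order terms. We do not treat their combination with β-reduction or dependent types.

#### Related work

Bergstra and Tucker [3] showed that every finitely generated computable algebra is specified by a finite convergent system with hidden symbols. Their theorem concerns equality between closed terms, whereas a type checker also compares open terms. We borrow from them the idea of computing on codes.

Kapur and Narendran [11] gave a monoid presentation that has a finite convergent system only after a generator is added. Squier [18] gave finitely presented monoids with decidable word problem for which no choice of generators works.

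Universal constructions are known when the rewrite relation is controlled. They use ordered rewriting with new symbols [7], or rewriting in two phases [2]; see the discussion in [13]. Deiß [6] embedded every finitely generated monoid with decidable word problem in a monoid with a finite convergent *conditional* presentation.

Rewriting modulo equations [10, 14] is usually studied one theory at a time. To our knowledge, no fixed set of equations was previously known to suffice for all decidable theories.

#### Outline

Section 2 defines $\mathcal S$. Section 3 associates a rewrite system to each decidable theory and gives examples. Section 4 proves that this system is convergent and decides the theory. Section 5 treats monoids modulo associativity.

## 2 $\mathcal S$: A Fixed Theory With Finite Classes

### 2.1 Rewriting Modulo a Theory

We write $\mathcal T(F)$ for the first-order terms over a signature $F$ and a countably infinite set of variables. An *equational theory* over $\Sigma$ is a congruence on $\mathcal T(\Sigma)$ that is closed under substitution. It need not be finitely axiomatised. It is *consistent* if it does not identify two distinct variables. The left-hand side of a rule is not a variable and contains all the variables of the right-hand side.

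Let $R$ be a set of rules, and let $S$ be a set of equations generating a congruence $\approx$. We write $s\to t$ when $s\approx s'\to_R t'\approx t$ for some $s'$ and $t'$. The system $R$ is *convergent modulo* $S$ if $\to$ is terminating and confluent as a relation on $\approx$-classes.

**Definition 1 (Encoding).** Let $E$ be an equational theory over $\Sigma$, and let $S$ be a set of equations using no symbol of $\Sigma$. An *encoding of $E$ modulo $S$* is a finite set $R$ of rules, over a finite signature $F$ containing $\Sigma$ and the symbols of $S$, such that:

- $R$ is convergent modulo $S$ on $\mathcal T(F)$;
- two terms of $\mathcal T(\Sigma)$ are equal in $E$ if and only if their normal forms are equivalent.

The second condition says that $R\cup S$ is a conservative extension of $E$.

**Notations.** For a sequence $\vec a$ of length $n$ and a permutation $\pi\in\mathfrak S_n$, we write $\vec a\pi=(a_{\pi(1)},\dots,a_{\pi(n)})$. Contexts are written $D[\,]$, and their hole is treated as a fresh variable.

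We use Newman's lemma, the critical pair lemma and the confluence of orthogonal systems [1]. We also use the standard *variable overlap* argument. Suppose that $u$ rewrites to $v$, and that a second step from $u\theta$ takes place inside one copy of $\theta(x)$. Making that step in all the other copies leads from both results to a common instance $v\theta'$.

### 2.2 The Equations

The *constructors* are a constant $\varepsilon$, three unary *letters* $0,1,\sharp$, and a binary symbol $::$, which associates to the right.

Every term can be written as $c_1\cdots c_k\,b$, where the $c_i$ are letters and $b$ is not headed by a letter. We call $b$ its *bottom*, and call the term a *tape* if $b=\varepsilon$. Tapes are identified with words. Likewise, every term can be written as $a_1::\dots::a_k::b$, where $b$ is not headed by $::$. We call the $a_i$ its *items* and $b$ its bottom, and call the term a *list* if $b=\varepsilon$. The position of a term will make clear which bottom is meant.

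The set $\mathcal S$ uses seven more symbols, $T,Z,B,C,V,W,M$. It consists of the following equations, where $c$ ranges over the three letters.

$$
\begin{aligned}
T(cu,v)&=T(u,cv) &&(1\text{–}3)\\
Z(x::l,r)&=Z(l,x::r) &&(4)\\
V(T(\varepsilon,w),T(\varepsilon,w'),Z(\varepsilon,l),Z(\varepsilon,m),Z(\varepsilon,r))&=B\big(T(\varepsilon,w),Z(l,B(T(\varepsilon,w'),Z(\varepsilon,m))::r)\big) &&(5)\\
C(w,l,x,Z(\varepsilon,r))&=B(T(\varepsilon,w),Z(l,x::r)) &&(6)\\
W(x,y,T(\varepsilon,w),Z(\varepsilon,l),Z(\varepsilon,m),Z(\varepsilon,r))&=C(w,l,x,Z(m,y::r)) &&(7)\\
M(\sharp u,v,\varepsilon,r)&=B(T(u,\sharp v),Z(\varepsilon,r)) &&(8)\\
M(0u,v,x::l,r)&=M(u,0v,l,x::r) &&(9)\\
M(1u,v,l,y::x::r)&=M(u,1v,x::l,y::r) &&(10)\\
M(u,\sharp v,\varepsilon,r)&=B(T(u,\sharp v),Z(\varepsilon,r)) &&(11)
\end{aligned}
$$

There are no sorts: variables range over all terms. The symbols $T$ and $Z$ are *zippers* [9], which move along a tape or a list. Equations (5)–(7) prepare a rewrite step, and Equations (8)–(11) permute items. Until Section 5, $\approx$ denotes the congruence generated by $\mathcal S$.

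In each equation, every variable occurs exactly once on each side. No side is a variable or is headed by a constructor. Hence a term headed by a constructor is equivalent only to terms with the same head and equivalent arguments.

**Lemma 2 (Properties of $\mathcal S$).** The $\approx$-classes are finite and computable. Read from left to right, (1)–(10) form an orthogonal and terminating system.

*Proof.* Give $B$ the weight 5, $C$ and $M$ the weight 7, $V$ the weight 8, and all other symbols and variables the weight 1. Each equation preserves the total weight. It introduces no variable and no symbol outside $\mathcal S$. So classes are finite, and can be computed by exhaustive search.

The left-hand sides of (1)–(10) are linear and do not overlap. Rules (5)–(8) decrease the number of occurrences of $V,C,M,W$, where $W$ counts twice. The other rules preserve this number. They decrease the total number of letters or items above the bottoms of the first arguments of $T$, $Z$ and $M$. ∎

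### 2.3 Blocks and Their Symmetries

For a tape $w$, the *block* with tape $w$ and items $a_1,\dots,a_n$ is
$$[w](a_1,\dots,a_n)=B(T(\varepsilon,w),Z(\varepsilon,a_1::\dots::a_n::\varepsilon)).$$
For $n$ distinct variables $\vec x$, let
$$G_{w,n}=\{\pi\in\mathfrak S_n \mid [w](\vec x\pi)\approx[w](\vec x)\}.$$
This is a subgroup of $\mathfrak S_n$, and it is computable by Lemma 2.

**Lemma 3 (Properties of blocks).**

1. Every term equivalent to $[w](\vec x)$ has one of the forms
$$B(T(u,v),Z(l,r)),\qquad M(u,v,l,r),\qquad C(w,l,x,Z(m,r)),$$
$$W(x,y,T(u,v),Z(l,l'),Z(m,m'),Z(r,r')).$$
Here $u,v$ are tapes, and $w$ is the reverse of $u$ followed by $v$. The terms $x,y$ are variables, $l,l',m,m',r,r'$ are lists of variables, and each $x_i$ occurs once. In particular, equivalent blocks of distinct variables have the same tape.
2. Every subgroup of $\mathfrak S_n$ equals $G_{w,n}$ for infinitely many tapes $w$.

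*Proof.* For the first claim, the terms described include $[w](\vec x)$ and are closed under the equations. Equation (5) never applies, since the items are variables.

For the second, read (9) and (10) from right to left: they execute the next letter of the tape. Started with an empty third argument, the word $0^k1^k$, for $k<n$, brings item $k+1$ to the front and leaves the third argument empty again. Every rearrangement is a succession of such moves. So for each $\pi$ there is a word $p_\pi$ over $\{0,1\}$ whose execution turns $\vec a$ into $\vec a\pi$. Given a subgroup $G=\{\pi_1,\dots,\pi_k\}$ and any $j\geq1$, take
$$w=\sharp\,p_{\pi_1}\sharp\cdots\sharp\,p_{\pi_k}\sharp^{\,j}.$$
Entering a segment $p_\pi$ by (8), executing it, and leaving by (11) shows that $G\subseteq G_{w,n}$.

For the converse, call *run* an execution on $w$ that starts just after a $\sharp$, from $M(\sharp u,v,\varepsilon,\vec x\pi)$ with $\pi\in G$, and stops at the next $\sharp$ or at the end of the tape. Its last list is $\vec x\pi'$ for some $\pi'\in G$. Let $X$ consist of:

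- the terms that (1)–(7) reduce to some $[w](\vec x\pi)$ with $\pi\in G$;
- the terms occurring in runs;
- the terms $M(\varepsilon,w,\varepsilon,\vec x\pi)$ with $\pi\in G$.

The set $X$ is closed under (1)–(7), by confluence. Equations (9) and (10) are deterministic in both directions, so they only move along a run. Equation (8) links the first terms of runs with terms of the first kind. Equation (11) applies to a run only at its last term. Applied to a term of the first kind, it gives a term of the third kind or, since $G$ is a group, the last term of a run.

Thus $X$ is closed under $\approx$. Its only blocks are the $[w](\vec x\pi)$ with $\pi\in G$, so $G_{w,n}=G$. ∎

## 3 Encoding a Decidable Theory Modulo $\mathcal S$

Fix a consistent decidable theory $E$ over a finite signature $\Sigma$. The normal form of a term of $\mathcal T(\Sigma)$ will be a variable or a block. The tape of the block names an operation, and its items are the variables on which the term depends.

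### 3.1 Naming Operations by Blocks

Confluence will require that every block name an operation, and that inequivalent blocks name different ones. The theory $E$ may have too few operations for this, so we first enlarge it. Let $\Sigma^+$ be $\Sigma$ together with an $n$-ary symbol $h_{n,G,k}$ for all $n,k\geq0$ and every subgroup $G$ of $\mathfrak S_n$.

**Lemma 4.** There is a decidable equational theory $\sim$ over $\Sigma^+$ that coincides with $E$ on $\mathcal T(\Sigma)$ and has the following property. If $h=h_{n,G,k}$ and $h'$ are new symbols and $\vec x,\vec y$ are sequences of variables, then $h(\vec x)$ is not equivalent to a variable, and $h(\vec x)\sim h'(\vec y)$ holds exactly when $h=h'$ and $\vec y\in\vec xG$.

*Proof.* We use variable abstraction, as in the combination of disjoint theories [15]. Call *atoms* the variables and the terms headed by a new symbol. Define two relations by recursion on the nesting depth of new symbols.

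- Two atoms are *akin* if they are the same variable, or if they are $h_{n,G,k}(\vec s)$ and $h_{n,G,k}(\vec t)$ with $\vec s\sim\vec t\pi$ componentwise for some $\pi\in G$.
- Replace the maximal atoms of $s$ and $t$ by variables, using the same variable exactly for akin atoms. Then $s\sim t$ if the resulting terms are equal in $E$.

By induction on the depth, both are decidable equivalence relations. The relation $\sim$ is a congruence and contains all the $\Sigma^+$-instances of the equations of $E$. By the same induction, akin atoms have equivalent instances under any substitution, so $\sim$ is closed under substitution. It coincides with $E$ on $\mathcal T(\Sigma)$. Since $E$ is consistent, two atoms are equivalent exactly when they are akin, which gives the stated property. ∎

A variable $x$ is *essential* in $t$ if $t\not\sim t\{x\mapsto y\}$ for a fresh $y$. This is decidable and depends only on the class of $t$. An inessential variable can be replaced by any term without changing the class: substitute that term for $y$. Since $\Sigma^+$ has constants, every term is equivalent to one whose variables are all essential.

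An *$n$-ary operation* is a term $t(x_1,\dots,x_n)$ in which all the $x_i$ are essential and which is not equivalent to a variable. Its *group* is $\{\pi\mid t(\vec x\pi)\sim t(\vec x)\}$. Two operations $t,t'$ are *similar* if $t'(\vec x)\sim t(\vec x\pi)$ for some $\pi$.

**Lemma 5 (Names).** There is a computable map $(w,n)\mapsto t_{w,n}$ such that $t_{w,n}$ is an $n$-ary operation with group $G_{w,n}$, and every $n$-ary operation is similar to $t_{w,n}$ for exactly one $w$.

*Proof.* Fix $n$ and a conjugacy class of subgroups of $\mathfrak S_n$. List the tapes $w$ for which $G_{w,n}$ lies in this class. List also the $n$-ary operations whose group lies in this class, omitting those similar to an earlier one.

Both lists are computable. The first is infinite by Lemma 3, and the second by Lemma 4. Match them in order. Finally, permute the variables of each operation so that its group is exactly the group of its tape. ∎

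For the proofs, we introduce an $n$-ary symbol $g_{w,n}$ for each $w$ and $n$. These symbols are not part of the encoding. The *expansion* $|u|$ of a term $u$ replaces each $g_{w,n}(\vec a)$ by $[w](\vec a)$.

A term is *pure* if it is built from variables and the symbols $g_{w,n}$. Its *value* $\mathrm{val}(u)\in\mathcal T(\Sigma^+)$ is obtained by interpreting $g_{w,n}$ as $t_{w,n}$.

By Lemma 5, every $t\in\mathcal T(\Sigma^+)$ is equivalent either to a variable $x$, or to a term $t_{w,n}(\vec y)$ where $\vec y$ lists its essential variables without repetition. In the second case, $(w,n)$ is unique and $\vec y$ is unique up to $G_{w,n}$. We set $N(t)=x$ or $N(t)=g_{w,n}(\vec y)$ accordingly, choosing $\vec y$ computably. By Lemma 3,
$$s\sim t\iff |N(s)|\approx|N(t)|.\tag{$*$}$$

### 3.2 The Rewrite System

The system $R$ consists of the following rules, where $f$ ranges over $\Sigma$, together with a machine $P$ defined below.

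$$
\begin{aligned}
f(\vec x)&\to|N(f(\vec x))| &&(12)\\
V(T(w,\varepsilon),T(w',\varepsilon),Z(l,\varepsilon),Z(m,\varepsilon),Z(r,\varepsilon))&\to\mathrm{absorb}(w,w',l,m,r) &&(13)\\
W(x,x,T(w,\varepsilon),Z(l,\varepsilon),Z(m,\varepsilon),Z(r,\varepsilon))&\to\mathrm{merge}(w,x::\varepsilon,l,m,r) &&(14)
\end{aligned}
$$

The zippers are at their start in (5) and (7), and at their end in (13) and (14).

A redex of (13) or (14) is *regular* if $w,w'$ are instantiated by tapes and $l,m,r$ by lists. Every other redex of $R$ is *isolated*. A pure term is *elementary* if it has one of the forms
$$g_{w,n}(\vec x,\,g_{w',k}(\vec z),\,\vec y)\qquad\text{or}\qquad g_{w,n}(\vec x,x,\vec z,x,\vec y),$$
where the variables are distinct, except for the two displayed occurrences of $x$.

The expansion of an elementary term $p$ is equivalent to a regular redex. To see this, use (4) to reach the inner block or the first $x$. Apply (5) in the first case, and (6), (4), (7) in the second. Then move every zipper to its end. We write $\mathrm{call}(p)$ for the contractum of the resulting redex. Reading these steps backwards shows that every regular redex is an instance of one obtained in this way.

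A *machine* is a finite set of rules over the symbols of $\mathcal S$ and new symbols called *states*. Each argument of a state is designated for tapes or for lists. The rules satisfy the following conditions.

- A left-hand side is a state applied to patterns. A pattern is a variable, $\varepsilon$, $cu$ in a tape argument, or $x::l$ in a list argument.
- Both sides are linear, and distinct left-hand sides do not unify.
- The right-hand side of an *internal* rule is a state applied to constructor terms. These respect the roles of tapes, lists and items, and their items are variables.
- The right-hand side of any other rule, called an *exit*, is an item variable or $B(T(\varepsilon,w),Z(\varepsilon,l))$ with $w,l$ variables.

In particular, no rule increases the number of symbols $::$. A machine *always halts* if it has no infinite sequence of root steps from any state applied to any tapes and lists.

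**Lemma 6.** There is a machine $P$ that always halts, whose states include $\mathrm{absorb}$ and $\mathrm{merge}$, such that $\mathrm{call}(p)\to_P^*|N(\mathrm{val}(p))|$ for every elementary $p$.

*Proof.* The machine has three successive phases with disjoint sets of states.

The first phase empties the arguments. It moves all the items to one list, and writes a word recording the initial state, the tapes and the lengths of the lists. This word determines $p$ up to renaming.

The third phase executes a word of instructions, consuming a letter at each step. The instructions are the two moves of (9) and (10), dropping the first item, pushing a letter on an output tape, exiting with a block, and exiting with the first item. They can build any block whose items are selected without repetition from the list. The first and third phases halt from every configuration.

Since $N$ is computable, a total computable function $\varphi$ on words maps the description of $p$ to instructions producing $|N(\mathrm{val}(p))|$. The second phase computes $\varphi$, using tape arguments only. It must also halt from configurations that are never reached. That this can be arranged goes back to Davis [5], and we recall an argument.

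Keep the input and a counter $j$, and repeat the following round:

1. Erase all auxiliary tapes and copy the input.
2. Simulate $j$ steps of a Turing machine for $\varphi$.
3. Leave the phase if the Turing machine has halted, and otherwise increment $j$.

A round is a fixed sequence of loops, each of which consumes a tape. So from any configuration the machine stops, leaves the phase, or begins a new round. From then on, it simulates the Turing machine correctly on a fixed input with growing bounds. As $\varphi$ is total, it leaves the phase. ∎

This completes the definition of $R$. Its signature $F$ consists of $\Sigma$, the symbols of $\mathcal S$ and the states of $P$.

### 3.3 Examples of Encoded Theories

**Example 7 (Proof irrelevance).** Take the first-order theory generated by the two equations of [8],
$$\mathrm{pair}(t,p,m,h)=\mathrm{pair}(t,p,m,h'),\qquad \mathrm{fst}(t',p',\mathrm{pair}(t,p,m,h))=m.$$
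It is decidable: compute the projections, then compare the results while ignoring the proofs. The essential variables of $\mathrm{pair}(t,p,m,h)$ are $t,p,m$. Rule (12) therefore rewrites this term to a block with three items, which plays the role of $\mathrm{pair}^\dagger$.

Any encoding modulo $\mathcal S$, or modulo no equations, has such a proof-free pair. Indeed, a common reduct of $\mathrm{pair}(t,p,m,h)$ and $\mathrm{pair}(t,p,m,h')$ contains neither $h$ nor $h'$.

**Example 8 (Symmetric operations).** Commutative operations are named by tapes such as $\sharp01\sharp$, for which
$$[\sharp01\sharp](x,y)\approx M(\sharp,01\sharp,\varepsilon,x::y::\varepsilon)\approx M(10\sharp,\sharp,\varepsilon,y::x::\varepsilon)\approx[\sharp01\sharp](y,x).$$
The construction thus applies to commutative rings, lattices and Boolean algebras. It also applies to the universe levels of Lean, whose equality is decidable. Level variables then remain variables, whereas the encoding of [4] replaces them by numbers.

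## 4 Correctness of the Encoding

We first prove termination. We then prove local confluence, treating isolated and regular redexes separately.

**Lemma 9 (Termination).** The relation $\to$ terminates on $\mathcal T(F)$.

*Proof.* Use the following weights, all other symbols and variables having weight 0.

| Symbol | $B$, $M$ | $::$, states | $C$ | $V$ | $W$ | $f\in\Sigma$ of arity $n$ |
|---|---|---|---|---|---|---|
| Weight | 1 | 2 | 3 | 4 | 5 | $2n+2$ |

The equations preserve the total weight, and no rule duplicates a variable. Rules (12)–(14) and the exits decrease the weight. Internal rules do not increase it. Hence an infinite reduction eventually has constant weight and uses only internal rules.

From that point on, no occurrence of a state is created or erased, so each can be followed through the reduction. One of them is rewritten infinitely often. Consider, in each of its arguments, the letters or the number of items above the bottom, and whether the bottom is $\varepsilon$.

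These data are changed only by steps of that occurrence. An equation or internal step above it moves it as a whole. An equation or internal step below it replaces a term not headed by a constructor with another such term.

Replacing all bottoms by $\varepsilon$, and all items by a fixed term, therefore gives an infinite sequence of root steps on tapes and lists. This contradicts Lemma 6. ∎

On terms over $F$ and the symbols $g_{w,n}$, let $\simeq$ be the congruence generated by $\mathcal S$ and the *symmetries*
$$g_{w,n}(\vec x\pi)=g_{w,n}(\vec x)\qquad(\pi\in G_{w,n}).$$
Let $\rightsquigarrow$ be the rewrite relation generated by the rules $p\rightsquigarrow N(\mathrm{val}(p))$, for $p$ elementary. If $u\simeq v$, then $|u|\approx|v|$. On pure terms, both $\rightsquigarrow$ and the symmetries preserve values up to $\sim$.

**Lemma 10 (Evaluation).** If $u\rightsquigarrow v$, then $|u|\to^+|v|$. Every pure term $u$ reduces by $\rightsquigarrow$ to a term $\simeq$-equivalent to $N(\mathrm{val}(u))$.

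*Proof.* The first claim follows from $|p|\to\mathrm{call}(p)$ and Lemma 6. By Lemma 9, $\rightsquigarrow$ therefore terminates. An irreducible pure term is a variable, or a symbol $g_{w,n}$ applied to distinct variables. By the uniqueness of names, it is $N$ of its value, up to a symmetry. ∎

**Lemma 11 (Isolated redexes).** Suppose that $t\leftarrow_R s\approx s'\to_R t'$ and that the first step contracts an isolated redex. Then $t$ and $t'$ are joinable.

*Proof.* Write $s=D[a]$ and $t=D[b]$, where $a=\ell\sigma$ is the redex and $\ell$ is the left-hand side of its rule. We first describe the terms $a'\approx a$.

If the rule is (12) or belongs to $P$, no symbol of $\ell$ heads a side of an equation. So $a'=\ell\sigma'$ with $\sigma'\approx\sigma$.

If the rule is (13) or (14), the first argument of some zipper has a bottom other than $\varepsilon$. That zipper can never reach its start, so (5) and (7) never apply at the root. Thus $a'$ is obtained from $a$ by moving zippers, and by replacing items, bottoms and the first two arguments of $W$ with equivalent terms.

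In both cases, this description has two consequences.

1. No $a'\approx a$ is an instance of a non-variable subterm of a side of an equation.
2. If $a\approx a'\to_R b'$, then $b$ and $b'$ are joinable. A root step uses the same rule with an equivalent substitution, so it gives $b'\approx b$. Any other step lies, once the zippers are moved back, inside the instance of a variable of $\ell$. This is a variable overlap.

By the first consequence and the linearity of the equations, $s'=D'[a']$ with $D'\approx D$ and $a'\approx a$. If the second step takes place within $a'$, the second consequence applies. If it is parallel to $a'$, the two steps commute.

Otherwise the second step takes place strictly above $a'$. The head of $a'$ is a state, a symbol of $\Sigma$, $V$ or $W$. None of these occurs below the root of a left-hand side of $R$, so this is again a variable overlap. ∎

To compare two regular redexes, we need to follow blocks through an $\mathcal S$-conversion, although (5) can hide them. We do so by folding blocks back into the symbols $g_{w,n}$.

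**Lemma 12 (Folding).** There is a map $t\mapsto\hat t$, from terms and contexts over $F$ to terms and contexts over $F$ and the $g_{w,n}$, such that:

1. $|\hat t|\approx t$;
2. for every elementary $p$, the image of $D[\,|p|\theta\,]$ is $\hat D[p\hat\theta]$;
3. $s\approx t$ implies $\hat s\simeq\hat t$.

*Proof.* Orient (1)–(10) from left to right. Consider the terms $q$ that are irreducible for these rules and equivalent to a block of distinct variables. For each of them, up to renaming, choose such a block $[w](\vec x)$ and add the rule $q\to g_{w,n}(\vec x)$. If $q$ is itself a block, choose that block.

By Lemma 3, each $q$ is a block, or a term $M(u,v,l,r)$ made of tapes and lists. Its variables occur only as items, and no left-hand side inspects an item. The enlarged system is therefore orthogonal. It terminates, because the new rules remove a $B$ or an $M$ and do not increase the measures of Lemma 2. Let $\hat t$ be the normal form of $t$. The first claim is immediate.

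The symbols $B$, $M$ and $g_{w,n}$ do not occur below the root of a left-hand side. A term $a$ headed by one of them reduces only to terms headed by one of them. So the normal form of $D[a]$ is $\hat D[\hat a]$. Moreover, the normal form of $[w](a_1,\dots,a_n)$ is $g_{w,n}(\hat a_1,\dots,\hat a_n)$. This gives the second claim.

For the third, only Equation (11) has to be checked. By the previous paragraph, we may assume that it is applied at the root. We may also assume that the instances of $u,v,r$ are normal.

Write the two sides as $q\theta$ and $q'\theta$, where distinct variables replace the items of $r$ and those bottoms of $u,v,r$ that are not $\varepsilon$. No left-hand side inspects an item or matches a constructor against such a bottom. So the normal forms are $\hat q\theta$ and $\hat q'\theta$.

If some bottom was replaced, no rule introducing a $g_{w,n}$ applies, and $\hat q\approx q\approx q'\approx\hat q'$. Otherwise $q'$, and hence $q$, is equivalent to a block of distinct variables. Then $\hat q$ and $\hat q'$ are applications of the same symbol $g_{w,n}$ with equivalent expansions, so they differ by a symmetry. ∎

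**Lemma 13 (Regular redexes).** Suppose that $t\leftarrow_R s\approx s'\to_R t'$ and that both steps contract regular redexes. Then $t$ and $t'$ are joinable.

*Proof.* There is an elementary $p$ with $s\approx D[\,|p|\theta\,]$ and $t=D[\mathrm{call}(p)\theta]$. By Lemmas 6 and 12,
$$\hat s\simeq\hat D[p\hat\theta]\rightsquigarrow v\qquad\text{and}\qquad t\to^*|v|$$
for some $v$. The same holds for $s'$ and $t'$, and $\hat s\simeq\hat s'$. By Lemma 10, it is therefore enough to prove that $\rightsquigarrow$ is locally confluent on $\simeq$-classes.

Call *$g$-term* a term headed by some $g_{w,n}$. These symbols do not occur in $\mathcal S$, and all the equations generating $\simeq$ are linear. So each occurrence of a $g$-term can be followed through a conversion. Its head is preserved, its context is preserved up to $\simeq$, and its arguments are preserved up to $\simeq$ and a symmetry.

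We may thus assume that the two steps start from the same term, and replace two subterms $a_1$ and $a_2$ that are equivalent to instances of elementary terms. If these subterms are parallel, the steps commute. Suppose then that $a_2$ is a subterm of $a_1$.

In $a_1$, replace the maximal subterms that are not $g$-terms by variables, using the same variable exactly for $\simeq$-equivalent subterms. This gives a pure term $u$ and a substitution $\tau$ with $a_1\simeq u\tau$. By induction on their size, two subterms of $u$ have equivalent $\tau$-instances exactly when they are equal up to symmetries. Hence the first step is the $\tau$-instance of a step from $u$, up to symmetries.

If $a_2$ lies within one of the replaced subterms, we have a variable overlap. Otherwise the second step is also the $\tau$-instance of a step from $u$. Both results are then equivalent to $\tau$-instances of pure terms whose value is equivalent to $\mathrm{val}(u)$. By Lemma 10, both reduce to the class of $N(\mathrm{val}(u))\tau$. ∎

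**Theorem 14 (Universality of $\mathcal S$).** An equational theory over a finite signature has an encoding modulo $\mathcal S$ if and only if it is consistent and decidable. The encoding can be computed from a decision procedure for the theory. Its right-hand sides are linear, and only one of its rules is not left-linear.

*Proof.* Suppose that there is an encoding. Variables are irreducible and alone in their classes, so the theory is consistent. Normal forms are computable by Lemma 2, so the theory is decidable.

Conversely, let $E$ be consistent and decidable, and let $R$ be the system of Section 3. It terminates by Lemma 9 and is locally confluent by Lemmas 11 and 13. By Newman's lemma, it is convergent modulo $\mathcal S$.

Let $t\in\mathcal T(\Sigma)$. Applying (12) to all its symbols gives $|u|$, where $u$ is pure and $\mathrm{val}(u)\sim t$. By Lemma 10, $t\to^*|N(t)|$. By Lemma 3, no term equivalent to $|N(t)|$ contains a redex, so this is the normal form of $t$. By $(*)$ and Lemma 4, two terms of $\mathcal T(\Sigma)$ have equivalent normal forms exactly when they are equal in $E$.

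Each step of the construction is effective, and (14) is the only rule that repeats a variable. ∎

## 5 Monoids Modulo Associativity

A monoid $H$ generated by a finite set $\Sigma$ defines a theory over unary symbols: $u(x)=v(y)$ holds when $x=y$ and the words $u,v$ are equal in $H$. For these theories, a standard equation is enough.

We use Plotkin's observation [16] that, modulo associativity, the solutions of $x\cdot a=a\cdot x$ are the powers of $a$. The rules are arranged so that any conflict between two products imposes such an equation on all the data involved.

**Theorem 15.** The theory of a finitely generated monoid with decidable word problem has an encoding modulo the associativity of one new binary symbol.

*Proof.* Embed $H$ in the infinite monoid $H\times\mathbb N$. Number the elements of the latter bijectively by the positive integers, so that the product $*$ is computable. Let $e$ be the number of the unit, and $n_f$ that of $f\in\Sigma$.

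Let $\cdot$ be the associative symbol and $a$ a constant. The *numeral* $\underline n$ is the product of $n$ copies of $a$. Products are considered flattened.

As in Lemma 6, there is a machine that always halts and computes $*$ on tapes. Add a first phase that reads numerals, with rules of the form $q(a\cdot x,\dots)\to q(x,\dots)$ and $q(a,\dots)\to q'(\dots)$. Add a last phase that builds a numeral in one argument and exits with it. We obtain a finite set $P$ of linear, non-overlapping rules with
$$\mathrm{mul}(\underline i,\underline j)\to_P^*\underline{i*j}.$$
It terminates modulo associativity by the argument of Lemma 9: exits decrease the number of states, and no occurrence of a state can make infinitely many internal steps.

Take two unary symbols $\langle$ and $\rangle$, and a ternary symbol $K$. We view $K(s,t,-)$ as a unary context, called a *cell*, and write compositions of unary contexts as strings. Define
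$$K_0(x)=K(x,\,x\cdot a\cdot a,\,-),\qquad K_1(x)=K(x,\,a\cdot x\cdot a,\,-),\qquad K_2(x)=K(x,\,a\cdot a\cdot x,\,-).$$
If $x$ is a numeral, these three cells are equal. Conversely, if a cell has two of these forms, then $x$ commutes with $a$ or with $a\cdot a$, so it is a numeral.

Add to $P$ the following rules, for $\alpha\in\{\langle\,,K_0(u)\}$ and $\beta\in\{\rangle\,,K_0(v)\}$. Both sides are applied to one further variable.

$$
\begin{aligned}
f&\to\langle\;K_0(\underline{n_f})\;\rangle &&(15)\\
\langle\;\rangle&\to\text{the empty string} &&(16)\\
\alpha\;\rangle\;\langle\;\beta&\to\alpha\,\beta &&(17)\\
\alpha\;K_0(\underline e)\;\beta&\to\alpha\,\beta &&(18)\\
\alpha\;K_1(x)\,K_2(y)\;\beta&\to\alpha\;K_0(\mathrm{mul}(x,y))\;\beta &&(19)
\end{aligned}
$$

*Termination.* No rule increases the number of occurrences of a variable. Give the symbols of $\Sigma$ weight 4, the brackets and $K$ weight 1, and everything else weight 0. Rules (15)–(19) decrease the weight, while $P$ terminates and does not increase it.

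*Local confluence.* No redex is headed by $\cdot$ or $a$. So, apart from parallel steps and variable overlaps, we only need to consider redexes of (16)–(19) that overlap as strings.

Rule (16) overlaps only with (17), in $\langle\,\rangle\,\langle\,\beta$ and in $\alpha\,\rangle\,\langle\,\rangle$. In both cases the two results coincide.

In (17)–(19), call *core* the part between $\alpha$ and $\beta$. Two steps with disjoint cores commute. Indeed, a core is replaced by nothing or by a cell of the form $K_0$, so after either step the other core still has admissible neighbours. Two steps with the same core have the same result. Two cases remain.

- Two cores of (19) cover cells $c_1c_2$ and $c_2c_3$. Then $c_1$ has the forms $K_1$ and $K_0$, $c_2$ has the forms $K_2$ and $K_1$, and $c_3$ has the forms $K_0$ and $K_2$. So the three cells hold numerals $\underline i,\underline j,\underline k$. Both results reduce to $\alpha\,K_0(\underline{i*j*k})\,\beta$.
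- The core of (18) is one of the two cells in a core of (19). The other cell is a neighbour in (18), so it has two forms and holds a numeral $\underline i$. Both results reduce to $\alpha\,K_0(\underline i)\,\beta$.

The system is therefore convergent. A word over $\Sigma$ whose value has number $n$ reduces to the empty string if $n=e$, and to the irreducible string $\langle\,K_0(\underline n)\,\rangle$ otherwise. ∎

This proof uses the decision procedure only as a subroutine. If $P$ is replaced by the infinite table of rules $\mathrm{mul}(\underline i,\underline j)\to\underline{i*j}$, it works for every finitely generated monoid, decidable or not. Without built-in equations, no construction has this property.

**Proposition 16.** Let $E$ be a theory over $\Sigma$ generated by finitely many equations. Let $R\cup\Delta$ be an ordinary convergent system whose conversion coincides with $E$ on $\mathcal T(\Sigma)$. Suppose that $R$ is finite and that no rule of $\Delta$ takes part in a critical pair. Then $E$ is decidable.

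*Proof.* The critical pairs of $R$, and the two sides of each generating equation, are joined using a finite subset $\Delta_0$ of $\Delta$. The finite system $R\cup\Delta_0$ terminates and its critical pairs are joinable, so it is convergent. Its conversion contains $E$ and is contained in that of $R\cup\Delta$. Hence it decides $E$. ∎

Some finitely presented monoids have an undecidable word problem [17]. So the table version of Theorem 15 is false without built-in equations.

## Conclusion

We have extended the method of adding symbols from one equation of proof irrelevance to all consistent decidable first-order equational theories over finite signatures. Each of them has a finite system that is terminating and confluent, on all open terms, modulo the same eleven equations. For finitely generated monoids with decidable word problem, associativity alone is enough.

The set $\mathcal S$ was designed for this purpose, and we do not know whether associativity and commutativity could replace it. We also leave open whether Theorem 15 holds with no built-in equation at all. Proposition 16 shows that a positive answer could not use the decision procedure merely as a table.

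#### Perspectives

Using these encodings in the λΠ-calculus modulo theory requires more work. The lists would have to hold terms of different dependent types. Rule (14) is not left-linear, so confluence together with β-reduction would need a separate proof. Finally, Example 7 shows that proof-free pairs are unavoidable, so the new symbols would have to be protected, as $\mathrm{pair}^\dagger$ is in [8].
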